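\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Mb}{{\overline M}}
\newcommand{\tb}{\overline\tau}
\newcommand{\db}{\overline d}
\newcommand{\I}{\mathcal I}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Prescribed Performance Control Under Input Constraints:\\
Exact Settling Torque for Linear Flexible Structures of Unknown Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hard funnel constraints for torque-limited Euler--Lagrange systems with an unknown number of unmeasured linear vibration modes. The modes have arbitrary frequencies and may be undamped, and only a bound on their total inertia is known. The system starts at rest, and the constraints concern the actuated coordinates. For linear structures we find the exact worst-case torque needed to reach a fixed target by time $T$ and then stay arbitrarily close to it. For one axis with mass bound $m$, distance $D$ and disturbance bound $\db$, it is $\db+4\pi mD/T^2$. The hidden modes thus multiply the inertial torque of a rigid body by exactly $\pi$. Above this threshold, one decentralized bounded feedback works for all structures. Below it, some structure defeats every input, even one computed from the exact model. The formula extends to coupled joints and to targets approaching at constant speed along the line of motion, provided they do not pass the starting point before time $T/2$. For nonlinear arms carrying such modes to a fixed target along a straight line, we prove a necessary and a sufficient condition, both with the constant $4\pi$.
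\end{abstract}

\section{Introduction}

Robots carry liquids, cables and slender tools, so the number of their degrees of freedom is often as uncertain as their parameters. When an error bound represents an obstacle and the motors can saturate, one needs to know in advance whether the available torque is enough.

Prescribed performance control \cite{BR} and funnel control \cite{survey} confine the tracking error to a chosen envelope without a model. Under saturation, one can widen the envelope \cite{Berger} or impose a feasibility condition. Das and Jagtap \cite{DJ} take the second route for Euler--Lagrange (EL) systems. They keep the funnel hard, use a bounded two-stage law, and state sufficient conditions in terms of bounds on a rigid model. One of their experiments attaches a water bottle to the arm. A liquid adds degrees of freedom that this model lacks. Its force depends on the whole past motion, so bounding that force is part of the control problem.

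Funnel control with such internal dynamics has been established for a water tank with friction \cite{tank} and for passive infinite-dimensional systems \cite{GHPR,HR1,HR2}. To our knowledge, these works give no input level that is valid for all modal data. An exact input threshold for a scalar plant without hidden modes is computed in \cite{DGB}. Input shaping \cite{SS} and time-optimal control \cite{SKM} use information about the frequencies, and Keppler \cite{Keppler} gives the exact cost of one known mode. Those methods also bring the modes to rest, which we do not require.

In this paper, we determine what it costs to know nothing about the modes except their total inertia. The modes are linear and start at rest. The actuated positions and velocities are measured exactly. We prove the following.
\begin{itemize}
\item For linear structures with total inertia at most $\Mb$, the exact torque threshold of joint $i$ for completing a displacement $\Delta$ by time $T$, to arbitrary accuracy, is
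\[
\db_i+\frac{4\pi}{T^2}\sqrt{\Mb_{ii}\;\Delta^\top\Mb\Delta}.
\]
Knowing the model does not lower this worst-case value. For approaching targets, the threshold is given by the circular arcs of Dido's isoperimetric problem (Theorem~\ref{thm:main}).
\item For one axis and a fixed target, a feasibility test for an arbitrary funnel is tight within a factor $2\pi$ (Corollary~\ref{cor:funnel}).
\item For nonlinear arms, one controller tracks a given path under every payload for which that path leaves a prescribed torque margin (Theorem~\ref{thm:track}). The constant $4\pi$ again bounds the payload torque from both sides in straight point-to-point moves (Theorem~\ref{thm:arm}).
\end{itemize}

The controller structure and its saturation function come from \cite{DJ}. The tracking proof adapts the energy method of Slotine and Li \cite{SL} and Pyatnitskii's idea of dominating the inverse dynamics with relays \cite{Pya}. The peak response of an oscillator as a function of its frequency is the classical shock response spectrum; see \cite{SP} for related optimization problems. The function $\cos\sqrt{\omega^2+b^2}$ is a known extremal among entire functions \cite{BS}, and Lemma~\ref{lem:interp} follows the pattern of the interpolation proof of Bernstein's inequality \cite{Boas}. Two steps connect this function theory to control. We show that the extremal motions respect their bound during the move as well as after it, and we turn the interpolation formula into a payload that no input can handle.

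\section{Preliminaries and Problem Formulation}

\subsection{Notations}
For vectors, $|x|$, $\preceq$ and $\prec$ are understood entrywise, and $\|x\|$ is the Euclidean norm. For symmetric matrices, $\preceq$ is the semidefinite order, and $\|x\|_Q=(x^\top Qx)^{1/2}$. We write $s_+=\max(s,0)$ and $\ii=\sqrt{-1}$.

\subsection{System Definition}
An arm with actuated coordinates $x\in\R^n$ carries a payload attached at $h(x)\in\R^k$. Let $J=\partial h/\partial x$, with columns $J_i$, and let $y=h(x)-h(x_0)$. The plant is
\begin{align}
&M(x)\ddot x+C(x,\dot x)\dot x+G(x)+J(x)^\top F=\tau+d(t),\label{eq:arm}\\
&F=\sum_{j=1}^N\phi_j\ddot\eta_j,\qquad
\ddot\eta_j=\omega_j^2(\phi_j^\top y-\eta_j)+\zeta_j(\phi_j^\top\dot y-\dot\eta_j).\label{eq:modes}
\end{align}
It starts at rest: $x(0)=x_0$, $\dot x(0)=0$ and $\eta_j(0)=\dot\eta_j(0)=0$. Static loads are included in $G$. Only $x$ and $\dot x$ are measured. An input is \emph{admissible} if it is measurable and $|\tau(t)|\preceq\tb$.

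\begin{assumption}\label{as:d}
The disturbance is measurable and $|d(t)|\preceq\db\prec\tb$.
\end{assumption}

\begin{assumption}\label{as:pay}
The number $N$, the frequencies $\omega_j>0$, the damping coefficients $\zeta_j\ge0$ and the vectors $\phi_j\in\R^k$ are unknown. They satisfy $\sum_j\phi_j\phi_j^\top\preceq\Mb$ for a known positive definite matrix $\Mb$.
\end{assumption}

\begin{assumption}\label{as:arm}
The matrix $M$ is symmetric and $C^1$, and $M(x)\succeq\underline m I$ for some unknown $\underline m>0$. The matrix $C(x,v)$ is linear in $v$, and $\dot M-2C$ is skew-symmetric. A constant $L$ bounds $M$, $G$ and the first three derivatives of $h\in C^3$. It also bounds the Lipschitz constants of $M$, $G$ and $C(\cdot,v)$ for $\|v\|=1$. Finally, $\|C(x,v)\|\le L\|v\|_{M(x)}$.
\end{assumption}

Assumption~\ref{as:arm} holds for revolute arms with positive definite inertia. We call the plant a \emph{flexible structure} if
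\begin{equation}\label{eq:flex}
h(x)=x,\qquad C=0,\qquad G=0,\qquad M\text{ is constant},\qquad M+\sum_j\phi_j\phi_j^\top\preceq\Mb.
\end{equation}
This is the usual modal form of a free linear structure driven at its interface coordinates \cite{CB}. The last inequality bounds its rigid-body inertia.

The payload has energy $E=\frac12\sum_j\big(\dot\eta_j^2+\omega_j^2(\phi_j^\top y-\eta_j)^2\big)$ and momentum $P=\sum_j\phi_j\dot\eta_j$. Differentiation and Assumption~\ref{as:pay} give
\begin{equation}\label{eq:passive}
F=\dot P,\qquad \dot E\le\dot y^\top F,\qquad \|P\|^2\le2\|\Mb\|E.
\end{equation}

\subsection{Problem Statement}
A hard funnel is a constraint $|x(t)-x_{ref}(t)|\prec\rho(t)$ for all $t\ge0$. Its basic requirement is accuracy $q$ from a deadline $T>0$ onward:
\begin{equation}\label{eq:settle}
\|x(t)-x_{ref}(t)\|\le q\qquad\text{for all }t\ge T.
\end{equation}
Fix a class of plants. The limit $\tb$ \emph{guarantees} settling time $T$ if, for each $q>0$, one admissible feedback achieves \eqref{eq:settle} for all plants and disturbances. It \emph{rules out} settling time $T$ if, for some plant, some constant disturbance and some $q>0$, no admissible input achieves \eqref{eq:settle}. The latter includes inputs computed with full knowledge of the plant and the disturbance.

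\begin{problem}
Under Assumptions~\ref{as:d}--\ref{as:arm}, find the torque limits that separate these two cases, and a feedback that enforces hard funnels whenever the limits are larger.
\end{problem}

\section{Controller Design and Theoretical Analysis}

We first show that a two-stage law follows any path that leaves a torque margin. We then construct the best path and the worst payload.

\subsection{Stage I}
A \emph{planned path} is a $C^1$ function $r$ with Lipschitz derivative, $r(0)=x_0$ and $\dot r(0)=0$. For a fixed $\mu_x>0$, set
\[
z=x-r,\qquad v_r=\dot r-\mu_xz.
\]

\subsection{Stage II}
Let $\Psi:\R\to\R$ be Lipschitz and nondecreasing, with $\Psi(0)=0$ and $\Psi(s)=\operatorname{sign}s$ for $|s|\ge1$. With $e_v=\dot x-v_r$ and $p_v,\mu_v>0$, the control law is
\begin{equation}\label{eq:law}
\tau_i=-\tb_i\,\Psi\big(e_{v,i}/\rho_v(t)\big),\qquad \rho_v(t)=p_ve^{-\mu_vt}.
\end{equation}
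It is admissible, and each joint uses only its own measurements. Considering $|e_{v,i}|\ge\rho_v$ and $|e_{v,i}|<\rho_v$ separately gives
\begin{equation}\label{eq:diss}
e_{v,i}\tau_i\le-\tb_i|e_{v,i}|+\tb_i\rho_v.
\end{equation}
Unlike in \cite{DJ}, $\rho_v$ is integrable, and we do not require $e_v$ to stay below it. The hard constraint is on position.

\subsection{Feasibility Condition}
Let $F^r$ be the force \eqref{eq:modes} produced by $y=h(r)-h(x_0)$, and put
\[
\tau^{\rm arm}=M(r)\ddot r+C(r,\dot r)\dot r+G(r),\qquad \tau^r=\tau^{\rm arm}+J(r)^\top F^r.
\]
The path has \emph{margin} $\epsilon$ for the plant if
\begin{equation}\label{eq:feas}
|\tau^r_i(t)|+\db_i+\epsilon\le\tb_i\qquad\text{for all $i$ and almost all }t\ge0.
\end{equation}
Section~\ref{sec:profile} removes the modal data from this condition.

\subsection{Tracking Error Analysis}

\begin{lemma}\label{lem:compact}
Every admissible input gives $\|\dot x(t)\|\le(\|\tb\|+\|\db\|+L)\,t/\underline m$, whatever the payload. For a fixed plant, disturbance and finite horizon, the trajectories generated by admissible inputs form a compact set in $C^1$.
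\end{lemma}

\begin{proof}
Let $W=\frac12\|\dot x\|_M^2+E$. By \eqref{eq:passive},
\[
\dot W\le\dot x^\top(\tau+d-G)\le(\|\tb\|+\|\db\|+L)\sqrt{2W/\underline m},
\]
and integration gives the first claim. For a fixed plant, positions, velocities and hence accelerations are uniformly bounded on finite intervals. Any sequence of trajectories therefore has a subsequence that converges in $C^1$, with inputs converging weak-$*$ to an admissible input. The equations are affine in $\ddot x$ and $\tau$, so they hold in the limit.
\end{proof}

\begin{theorem}\label{thm:track}
Let Assumptions~\ref{as:d}--\ref{as:arm} hold.
\begin{itemize}
\item[(i)] For $\epsilon,\delta>0$ there is $\nu>0$, depending only on $\epsilon,\delta,L,\Mb,\tb,\mu_x$, with the following property. Suppose that $p_v/\mu_v\le\nu$, that $r$ has margin $\epsilon$, and that $\|\dot r\|,\|\ddot r\|,\|F^r\|\le L$. Then the closed loop under \eqref{eq:law} has a global solution, $\|x(t)-r(t)\|\le\delta$ for all $t\ge0$, and $x(t)-r(t)\to0$.
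\item[(ii)] Conversely, fix a plant and a planned path. Suppose that for each $\delta>0$ and each of the disturbances $d\equiv\pm\db$, some admissible input keeps $\|x-r\|\le\delta$. Then \eqref{eq:feas} holds with $\epsilon=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume $\delta\le1$. The letter $K$ denotes constants that depend only on $L,\Mb,\mu_x$.

\textbf{Step 1: Energy of the error.}
Let $\tilde E$ and $\tilde P$ be the energy and momentum of \eqref{eq:modes} driven by $\tilde y=h(x)-h(r)$. By linearity, $F=F^r+\dot{\tilde P}$. Hence
\[
M(x)\dot e_v+C(x,\dot x)e_v=\tau+d-\tau^r+R-J(x)^\top\dot{\tilde P},
\]
where $R=\tau^r-M(x)\dot v_r-C(x,\dot x)v_r-G(x)-J(x)^\top F^r$. Moreover,
\[
J(x)e_v=\dot{\tilde y}+g,\qquad g=(J(r)-J(x))\dot r+\mu_xJ(x)z.
\]
Since $\dot z=e_v-\mu_xz$, Assumption~\ref{as:arm} gives, for $\|z\|\le1$,
\[
\|R\|\le K(\|z\|+\|e_v\|_M),\qquad \|g\|\le K\|z\|,\qquad \|\dot g\|\le K(\|z\|+\|\dot z\|).
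\]
Put $W=\frac12\|e_v\|_M^2+\tilde E$, so that $W(0)=0$. Skew-symmetry together with \eqref{eq:passive}, \eqref{eq:diss} and \eqref{eq:feas} yields
\begin{equation}\label{eq:W}
\dot W\le-\epsilon\|e_v\|+\rho_v\sum_i\tb_i+e_v^\top R-g^\top\dot{\tilde P}.
\end{equation}

\textbf{Step 2: Closing the estimate.}
Let $\Sigma(t)=\int_0^t\|e_v\|$. From $z(0)=0$ we obtain $\|z\|\le\Sigma$, $\mu_x\int_0^t\|z\|\le\Sigma$ and $\int_0^t\|\dot z\|\le2\Sigma$. As long as $\Sigma\le\delta$ and $W\le\delta^2$, we have $\|R\|,\|\tilde P\|\le K\delta$. Integrating \eqref{eq:W}, with the last term integrated by parts, gives
\[
W+\epsilon\Sigma\le\nu\sum_i\tb_i+K\delta\Sigma.
\]
Decrease $\delta$ so that $K\delta\le\epsilon/2$, and choose $\nu$ with $\nu\sum_i\tb_i<\min(\delta^2,\epsilon\delta/2)$. Then $W<\delta^2$ and $\Sigma<\delta$, so neither bound is ever reached. The state is therefore bounded on finite intervals, the solution is global, and $\|z\|\le\delta$. Since $e_v$ is integrable, $z\to0$.

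(ii) Let $\delta\to0$ and use Lemma~\ref{lem:compact}. On each finite interval, some admissible input produces $x=r$. Thus both $\tau^r-\db$ and $\tau^r+\db$ are admissible.
\end{proof}

\begin{remark}
The tuning $\nu$ is independent of the modes and of $\underline m$. Only $\int\rho_v$ enters the proof, so on a finite horizon $\rho_v$ may be a small positive constant.
\end{remark}

\subsection{Optimal Motion Profile}\label{sec:profile}
Drive one mode by a scalar motion $g$ in place of $\phi_j^\top y$. Assume that $g(0)=\dot g(0)=0$ and that $a=\ddot g$, extended by zero to $t<0$, has bounded variation. If the mode is undamped, its acceleration is
\begin{equation}\label{eq:A}
A_\omega(t)=\int_{[0,t]}\big(1-\cos\omega(t-u)\big)\,da(u).
\end{equation}
For damping $\zeta>0$, the cosine is replaced by the function $\psi$ with Laplace transform $s/(s^2+\zeta s+\omega^2)$. We have $\psi(0)=1$, and the cosine transform of $\psi$ is $\zeta\xi^2/\big((\omega^2-\xi^2)^2+\zeta^2\xi^2\big)\ge0$. By Fourier inversion, $\psi(t)$ is an average of the functions $\cos\xi t$. \emph{A bound on $|A_\omega|$ for all $\omega>0$ therefore holds for damped modes too.}

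We now take $T=2$. For $a$ supported in $[0,2]$, define
\begin{equation}\label{eq:f}
f(\omega)=\ii\omega\int_0^2e^{-\ii\omega(t-1)}a(t)\,dt=\ii\omega V+\omega^2X+O(\omega^3),
\end{equation}
where $V=\dot g(2)$ and $X=\dot g(2)-g(2)$. Equivalently, $f(\omega)=\int e^{-\ii\omega(t-1)}da(t)$. After the move,
\begin{equation}\label{eq:res}
A_\omega(t)=-\Re\big(e^{\ii\omega(t-1)}f(\omega)\big),\qquad t\ge2.
\end{equation}
Since $A_\omega(t)=\omega\int_0^t\sin\omega(t-u)\,a(u)\,du$, formulas \eqref{eq:f} and \eqref{eq:res} also apply when $a$ is merely bounded.

For $0\le b\le\pi/2$, put $\Omega=\sqrt{\omega^2+b^2}$ and define the entire functions
\[
f_b(\omega)=-\sin b\cos\Omega+(b\cos b+\ii\omega)\frac{\sin\Omega}{\Omega},\qquad
S_b(\omega)=\cos b\cos\Omega+b\sin b\,\frac{\sin\Omega}{\Omega}.
\]
Expanding the squares shows that $|f_b|^2+S_b^2=1$ on $\R$. The coefficients of $f_b$ in \eqref{eq:f} are
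\begin{equation}\label{eq:VX}
V_b=\frac{\sin b}{b},\qquad X_b=\frac{b-\sin b\cos b}{2b^2},\qquad (V_0,X_0)=(1,0).
\end{equation}
We also use $f_*(\omega)=-\cos\sqrt{\omega^2+\pi^2/4}$, which has $(V,X)=(0,1/\pi)$.

\begin{lemma}\label{lem:profile}
The functions $f_*$ and $f_b$ are the transforms \eqref{eq:f} of accelerations $a_*$ and $a_b$ that are nondecreasing on $[0,2)$ and zero elsewhere. Each satisfies $|a|\le1$ and $|A_\omega(t)|\le1$ for all $\omega>0$ and $t\ge0$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Construction.}
Let $\kappa=b^2/4\le\pi^2/16<5/8$ and $w=t(2-t)\in[0,1]$. Define the Bessel-type series
\[
B_l(t)=\sum_{j\ge0}\frac{(-1)^j\kappa^{j+l}w^j}{j!\,(j+l)!},\qquad l=0,1,2,\dots
\]
Then $\dot B_l=-2(1-t)B_{l+1}$ and $\ddot B_l=2B_{l+1}+4(1-t)^2B_{l+2}$. The series alternate with decreasing terms, so
\begin{equation}\label{eq:B}
\tfrac{11}{16}\kappa\le B_1\le\kappa,\qquad \tfrac38\kappa^2\le B_2\le\tfrac12\kappa^2,\qquad 0\le B_3\le\tfrac16\kappa^3.
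\end{equation}
Induction and integration by parts give
\[
\frac{d^{j+1}}{d\xi^{j+1}}\cos\sqrt\xi=\frac{(-1)^{j+1}}{4^{j+1}j!}\int_0^2w^j\cos\big(\sqrt\xi\,(t-1)\big)dt.
\]
Taylor expansion at $\xi=\omega^2$ with increment $b^2$ then yields
\[
\int_0^2B_1e^{-\ii\omega(t-1)}dt=\cos\omega-\cos\Omega,\qquad
\int_0^2B_0e^{-\ii\omega(t-1)}dt=\frac{2\sin\Omega}{\Omega}.
\]
The required accelerations on $[0,2)$ are therefore
\begin{align*}
a_*(t)&=\int_0^tB_1-\frac12\qquad(\text{with }b=\pi/2),\\
a_b(t)&=\sin b\Big(\int_0^tB_1-\frac12\Big)+\frac b2\cos b\int_0^tB_0+\frac12B_0(t).
\end{align*}
The first runs from $-\frac12$ to $\frac12$, and the second from $\frac12(1-\sin b)$ to $\frac12(1+\sin b)$. We show below that their derivatives are nonnegative. Since $|f_*|,|f_b|\le1$ on $\R$, \eqref{eq:res} proves the bound for $t\ge2$.

\textbf{Step 2: The response during the move.}
Fix $\omega$ and $0<t<2$. Write
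\[
\alpha=a(0),\quad \beta=\dot a,\quad \theta=\omega t,\quad s=\sin\tfrac\theta2,\quad c=\cos\tfrac\theta2,\quad
\I[\psi]=\int_0^t\big(1-\cos\omega(t-u)\big)\psi(u)\,du.
\]
Integrating \eqref{eq:A} by parts, we obtain
\begin{align}
A_\omega&=2\alpha s^2+\I[\beta]
=2\alpha s^2+\int_0^t\beta-\frac{2\beta(0)sc}{\omega}-\frac{2\dot\beta(0)s^2+\I[\ddot\beta]}{\omega^2},\label{eq:A2}\\
\dot A_\omega&=2sZ+\I[\dot\beta],\qquad Z:=\alpha\omega c+\beta(0)s.\label{eq:Adot}
\end{align}
Note that $\I[1]=t(1-\sin\theta/\theta)$. If $\theta\le\pi$, this is at most $ts^2$, because $\sin\theta/\theta\ge c^2$. If $\theta>\pi$, it is at least $\frac56t$, because $\sin\theta/\theta\le1/(2\pi)$.

\textbf{Case I: $a=a_*$.}
Here $\alpha=-\frac12$, $\beta=B_1\ge\kappa^2$, $\beta(0)=\kappa$, $\dot\beta(0)=-\kappa^2$ and $\ddot\beta\ge\frac34\kappa^2$. In particular, $A_\omega\ge-s^2\ge-1$. If $\theta\le\pi$, then $A_\omega\le(\kappa t-1)s^2\le1$.

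If $\theta>\pi$, then $\omega>\pi/2$ and $\gamma:=\kappa/\omega<\frac12$. Also
\[
\int_t^2\beta+\frac{\I[\ddot\beta]}{\omega^2}\ge\gamma^2(2-t)+\tfrac58\gamma^2t\ge\tfrac54\gamma^2.
\]
Using $\int_0^2\beta=1$ in \eqref{eq:A2}, we get
\[
1-A_\omega\ge\big(1-\tfrac34\gamma^2\big)s^2+2\gamma sc+\tfrac54\gamma^2c^2.
\]
This quadratic form is nonnegative, since $\frac54(1-\frac34\gamma^2)>1$.

\textbf{Case II: $a=a_b$.}
By continuity in $b$, we may assume $0<b<\pi/2$. Then $2\alpha=1-\sin b\in(0,\cos b]$ and
\[
\beta=tB_1+H_0,\qquad H_l:=\tfrac b2\cos b\,B_l-2\alpha B_{l+1}.
\]
By \eqref{eq:B}, $B_{l+1}\le\kappa B_l\le\frac b2B_l$ for $l=1,2$. Thus $H_1,H_2\ge0$ and $\ddot H_0\ge0$. Moreover $2H_1\le\frac58B_1$, because $b\cos b\le b(\frac\pi2-b)<\frac58$.

Now $\dot\beta=B_1-2(1-t)(tB_2+H_1)$. This is at least $B_1$ for $t\ge1$. For $u=1-t\in[0,1]$, it is at least
\[
\kappa\big[\tfrac{11}{16}(1-\tfrac58u)-\tfrac58u(1-u)\big]\ge0.24\,\kappa.
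\]
Next, $\ddot\beta\ge2\dot B_1\ge-2\kappa^2(1-t)_+$. Finally,
\[
\beta(0)/\alpha=b\big(\sec b+\tan b-\tfrac b2\big)\ge b\big(1+\tfrac b2+\tfrac{b^2}2\big)\ge\big(\sqrt2+\tfrac12\big)b^2.
\]
In summary,
\begin{equation}\label{eq:three}
\dot\beta\ge0.24\,\kappa,\qquad \I[\ddot\beta]\ge-2\kappa^2,\qquad \beta(0)\ge7.5\,\kappa\alpha.
\end{equation}
Hence $\beta>0$ and $A_\omega\ge0$.

Since $A_\omega(0)=0$ and $A_\omega(2)\le1$, it remains to bound $A_\omega$ at a critical point $t\in(0,2)$. There \eqref{eq:Adot} gives $2sZ=-\I[\dot\beta]<0$, so $-c/s>\beta(0)/(\alpha\omega)>0$. This forces $\theta>\pi$, and therefore $\I[\dot\beta]\ge\kappa t/5$. It follows that
\[
2\omega cZ=-\omega\,\frac cs\,\I[\dot\beta]\ge\tfrac32\kappa^2t.
\]
Insert $2\alpha+\int_0^2\beta=1$ into \eqref{eq:A2} and use \eqref{eq:three}:
\[
\omega^2(1-A_\omega)=\omega^2\int_t^2\beta+2\omega cZ+2\dot\beta(0)s^2+\I[\ddot\beta]
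\ge\omega^2\int_t^2\beta+\big(\tfrac32t-2\big)\kappa^2.
\]
The right side is nonnegative if $t\ge\frac43$. If $t<\frac43$, then $\beta(u)\ge0.24\kappa u$ and $\omega>\pi/t$ give
\[
\omega^2\int_t^2\beta\ge0.12\,\pi^2\kappa\,(4/t^2-1)\ge0.15\,\pi^2\kappa\ge2\kappa^2.
\]
So $A_\omega\le1$ in both cases.
\end{proof}

For an affine function $\ell$ and a deadline $T$, define
\begin{equation}\label{eq:Gamma}
\Gamma=\frac4{T^2}\sup_{0<b\le\pi/2}\frac{b\,\big(|\dot\ell|\,T\cos b+2b\,|\ell(T/2)|\big)}{b+\sin b\cos b}.
\end{equation}
If $\ell\equiv1$, the quotient is at most $2b$ and equals $\pi$ at $b=\pi/2$. In that case $\Gamma=4\pi/T^2$.

\begin{lemma}\label{lem:path}
Suppose that $\dot\ell\,\ell(T/2)\le0$. There is a $C^1$ motion $\varphi$ with Lipschitz derivative, $\varphi(0)=\dot\varphi(0)=0$ and $\varphi=\ell$ on $[T,\infty)$, such that $\ddot\varphi$ and the acceleration of every mode driven by $\varphi$ are bounded by $\Gamma$ in modulus. For $y=\varphi\Delta$, every payload satisfying Assumption~\ref{as:pay} obeys
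\begin{equation}\label{eq:upper}
|u^\top F(t)|\le\Gamma\,\|u\|_\Mb\|\Delta\|_\Mb\qquad(u\in\R^k,\ t\ge0).
\end{equation}
Without the sign condition, the same holds with $2\Gamma$. If $\ell\equiv1$, then $t^2/T^2\le\varphi\le1$ on $[0,T]$.
\end{lemma}

\begin{proof}
Rescale time so that $T=2$. We need an acceleration with $V=\dot\ell$ and $X=-\ell(1)$. By \eqref{eq:VX},
\begin{equation}\label{eq:gauge}
\Gamma=\sup_b\frac{|V|\cos b+b|X|}{V_b\cos b+bX_b}.
\end{equation}
Under the sign condition, we may assume $V,X\ge0$. Consider the curve formed by the points $(V_b,X_b)$ and the segment from $(2/\pi,1/\pi)$ to $(0,1/\pi)$. It joins the two positive axes, so $(V,X)$ is $\gamma\ge0$ times one of its points. That point is realized by some $a_b$, or by a convex combination of $a_{\pi/2}$ and $a_*$. Lemma~\ref{lem:profile} gives the bound $\gamma$. Testing \eqref{eq:gauge} with the same $b$, or with $b=\pi/2$ on the segment, gives $\gamma\le\Gamma$. For arbitrary signs, use $Va_0+\pi Xa_*$ and note that $|V|+\pi|X|\le2\Gamma$.

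By linearity, $|u^\top F|\le\Gamma\sum_j|u^\top\phi_j||\phi_j^\top\Delta|$, and Cauchy--Schwarz gives \eqref{eq:upper}.

For $\ell\equiv1$, the acceleration $\ddot\varphi(t)=-4\pi T^{-2}a_*(2t/T)$ is nonincreasing on $[0,T)$. So is $\varphi(t)/t^2=\int_0^1(1-u)\ddot\varphi(tu)\,du$, which gives $\varphi\ge t^2/T^2$. The velocity is concave and vanishes at both ends, so $\varphi\le1$.
\end{proof}

\subsection{Worst-Case Payload}
We now show that no motion improves on \eqref{eq:upper}.

\begin{lemma}\label{lem:interp}
Let $0<b\le\pi/2$. The zeros of $S_b$ form a set $\mathcal Z\subset\R\setminus\{0\}$. There are complex numbers $c_\omega$ with $\sum_{\omega\in\mathcal Z}|c_\omega|=V_b\cos b+bX_b$ such that
\begin{equation}\label{eq:interp}
V\cos b+bX=\sum_{\omega\in\mathcal Z}c_\omega f(\omega)
\end{equation}
for every entire function $f(\omega)=\ii\omega V+\omega^2X+O(\omega^3)$ for which $|f(\omega)|e^{-|\Im\omega|}$ is bounded.
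\end{lemma}

\begin{proof}
Suppose $S_b(\omega)=0$. The function $\psi(t)=\sin(\Omega t)/\Omega$ satisfies
\[
-\ddot\psi=\Omega^2\psi,\qquad \psi(0)=0,\qquad \cos b\,\dot\psi(1)+b\sin b\,\psi(1)=0.
\]
Multiplying by $\overline\psi$ and integrating over $[0,1]$ gives $\Omega^2>0$. The expression for $S_b$ is positive when $0\le\Omega\le\pi/2$. Hence $\Omega^2>b^2$, and $\omega$ is real and nonzero.

At such a zero, $(\cos\Omega,\ \sin\Omega/\Omega)=\gamma\,(-b\sin b,\ \cos b)$ for a real $\gamma\ne0$. Substitution gives
\[
f_b(\omega)=\gamma(b+\ii\omega\cos b),\qquad
S_b'(\omega)=-\gamma\omega\Big(\cos^2b+\frac{b\sin b\,(b\sin b+\cos b)}{\Omega^2}\Big)\ne0.
\]
Set $c_\omega=-(b-\ii\omega\cos b)/(\omega^3S_b'(\omega))$. Then $c_\omega f_b(\omega)>0$. As $|f_b|=1$ on $\mathcal Z$, this means $c_\omega f_b(\omega)=|c_\omega|$.

Integrate
\[
\frac{(b-\ii\omega\cos b)f(\omega)}{\omega^3S_b(\omega)}
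\]
around the square $\max(|\Re\omega|,|\Im\omega|)=(j+\frac14)\pi$, where $j$ is a large integer. On it we may take $\Omega=\omega+O(1/j)$, so $|\cos\Omega|$ and $|\sin\Omega|$ are comparable to $e^{|\Im\omega|}$. The integrand is then $O(j^{-2})$, both for $b<\pi/2$ and for $b=\pi/2$, and the integral tends to zero. Since $S_b$ is even and $S_b(0)=1$, the residue at the origin is $V\cos b+bX$. The other residues are $-c_\omega f(\omega)$. This proves \eqref{eq:interp}. Taking $f=f_b$ gives the value of $\sum|c_\omega|$.
\end{proof}

\begin{lemma}\label{lem:worst}
Fix $\ell$, $T$, vectors $u,\Delta\in\R^k$ and numbers $\overline v,\epsilon>0$. There are an undamped payload satisfying Assumption~\ref{as:pay} and a time $t_*>T$ such that
\[
u^\top F(t_*)\ge\Gamma\,\|u\|_\Mb\|\Delta\|_\Mb-\epsilon
\]
for every $C^1$ motion $y$ with Lipschitz derivative that satisfies $y(0)=\dot y(0)=0$, $\|\dot y\|\le\overline v$ on $[0,T]$, and $y=\ell\Delta$ on $[T,t_*]$.
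\end{lemma}

\begin{proof}
We may assume $T=2$ and $u,\Delta\ne0$. Choose a symmetric orthogonal matrix $Q$ that maps $\Mb^{1/2}\Delta$ to a positive multiple of $\Mb^{1/2}u$; a reflection or the identity will do. Write $Q=\sum_{l=1}^k\sigma_lo_lo_l^\top$ with orthonormal vectors $o_l$ and $\sigma_l=\pm1$. Put
\[
g_l=o_l^\top\Mb^{1/2}y,\qquad \Delta^{(l)}=o_l^\top\Mb^{1/2}\Delta.
\]
The transform \eqref{eq:f} of $\ddot g_l$ is
\[
f^{(l)}(\omega)=\ii\omega e^{-\ii\omega}\dot g_l(2)-\omega^2\int_0^2e^{-\ii\omega(t-1)}\dot g_l\,dt,
\]
with $V=\Delta^{(l)}\dot\ell$ and $X=-\Delta^{(l)}\ell(1)$. Uniformly over the allowed motions, $f^{(l)}$ is locally Lipschitz and is $O\big((1+|\omega|^2)e^{|\Im\omega|}\big)$.

\textbf{Step 1: Choice of the masses.}
Let $0<\lambda<1$, $\delta=(1-\lambda)/2$ and $\chi(\omega)=\big(\sin(\delta\omega)/(\delta\omega)\big)^2$. Choose signs with $\varsigma_1\dot\ell=|\dot\ell|$ and $-\varsigma_2\ell(1)=|\ell(1)|$. Lemma~\ref{lem:interp} applies to $\varsigma_2\chi(\omega)f^{(l)}(\varsigma_1\varsigma_2\lambda\omega)$ and gives
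\[
\Delta^{(l)}\big(\lambda|\dot\ell|\cos b+\lambda^2b|\ell(1)|\big)
=\sum_{\omega\in\mathcal Z}\varsigma_2c_\omega\chi(\omega)f^{(l)}(\varsigma_1\varsigma_2\lambda\omega).
\]
The series converges uniformly over the allowed motions, and $0\le\chi\le1$ on $\R$. Divide by $\sum|c_\omega|$. By \eqref{eq:gauge}, suitable $b$ and $\lambda$ bring the left side arbitrarily close to $\Delta^{(l)}\Gamma$. Now truncate the series, take real parts, and use $f^{(l)}(-\omega)=\overline{f^{(l)}(\omega)}$. For any $\epsilon'>0$, we obtain finitely many $\nu_j>0$, $\vartheta_j\in\R$ and $m_j\ge0$ with $\sum_jm_j\le1$ such that
\begin{equation}\label{eq:cert}
\Big|\sum_jm_j\Re\big(e^{\ii\vartheta_j}f^{(l)}(\nu_j)\big)-\Delta^{(l)}\Gamma\Big|\le\epsilon'
\end{equation}
for all $l$ and all allowed motions.

\textbf{Step 2: Alignment of the phases.}
For large $t_*$, choose $\omega_{jl}\in[\nu_j,\nu_j+2\pi/(t_*-1)]$ with
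\[
-e^{\ii\omega_{jl}(t_*-1)}=\sigma_le^{\ii\vartheta_j}.
\]
If $t_*$ is large enough, \eqref{eq:cert} holds with $\omega_{jl}$ in place of $\nu_j$ and error $2\epsilon'$. Take undamped modes with these frequencies and $\phi_{jl}=\sqrt{m_j}\,\Mb^{1/2}o_l$. Then $\sum\phi_{jl}\phi_{jl}^\top\preceq\Mb$. By \eqref{eq:res},
\[
F(t_*)=\sum_l\sigma_l\Mb^{1/2}o_l\big(\Delta^{(l)}\Gamma+O(\epsilon')\big)
=\Gamma\,\Mb^{1/2}Q\Mb^{1/2}\Delta+O(\epsilon').
\]
Multiply by $u^\top$ and take $\epsilon'$ small.
\end{proof}

\subsection{Exact Torque Threshold}

\begin{theorem}\label{thm:main}
Consider all flexible structures \eqref{eq:flex}, starting at rest, under Assumption~\ref{as:d}. Let $x_{ref}(t)=x_0+\ell(t)\Delta$ with $\ell$ affine. With $\Gamma$ from \eqref{eq:Gamma}, put
\[
\tau_i^\star=\db_i+\Gamma\sqrt{\Mb_{ii}\;\Delta^\top\Mb\Delta}.
\]
\begin{itemize}
\item[(i)] If $\tb_i<\tau_i^\star$ for some $i$, then $\tb$ rules out settling time $T$.
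\item[(ii)] If $\dot\ell\,\ell(T/2)\le0$ and $\tb\succ\tau^\star$, then $\tb$ guarantees settling time $T$. More precisely, let $r=x_0+\varphi\Delta$ with $\varphi$ from Lemma~\ref{lem:path}. Let $\rho$ be any funnel with $\inf_{t,i}(\rho_i-|r_i-x_{ref,i}|)>0$. For small $p_v/\mu_v$, the single law \eqref{eq:law} enforces this funnel for all structures and disturbances.
\end{itemize}
Without the sign condition, (ii) holds with $2\Gamma$ in place of $\Gamma$. For a fixed target, $\ell\equiv1$, the threshold is exact and $\Gamma=4\pi/T^2$.
\end{theorem}

\begin{proof}
(i) Take $M=\varepsilon\Mb$ and $d\equiv-\db$. Choose $\varepsilon>0$ so small that
\[
\tb_i<\db_i+(1-\varepsilon)\,\Gamma\sqrt{\Mb_{ii}}\,\|\Delta\|_\Mb.
\]
Lemma~\ref{lem:compact} gives a speed bound $\overline v$ on $[0,T]$ that does not depend on the payload. Apply Lemma~\ref{lem:worst} with this $\overline v$, with inertia bound $(1-\varepsilon)\Mb$, and with $u$ the $i$th coordinate vector. We obtain a flexible structure and a time $t_*$ such that every admissible trajectory with $x=x_{ref}$ on $[T,t_*]$ has $F_i(t_*)+\db_i>\tb_i$.

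Suppose that \eqref{eq:settle} is achievable for this structure for every $q>0$. By Lemma~\ref{lem:compact}, some admissible input gives $x=x_{ref}$ on $[T,t_*]$. There $\ddot x=0$, so $\tau_i=F_i+\db_i$ almost everywhere. Since $F$ is continuous, $\tau_i>\tb_i$ on a set of positive measure. This is a contradiction.

(ii) Along $r$ we have $\tau^r=M\Delta\ddot\varphi+F^r$. Write $M$ as a sum of rank-one matrices $\phi\phi^\top$, and count these as extra modes that follow $\varphi$ exactly. Since $|\ddot\varphi|\le\Gamma$, the proof of \eqref{eq:upper} and the inertia bound in \eqref{eq:flex} give $|\tau_i^r|\le\tau_i^\star-\db_i$. The margin and the constant $L$ can thus be chosen uniformly over the class. Apply Theorem~\ref{thm:track}(i) and recall that $r=x_{ref}$ for $t\ge T$.
\end{proof}

\begin{remark}
The sign condition says that the target is fixed, or that it passes $x_0$ no earlier than $T/2$. In \eqref{eq:VX}, $V_b$ is the chord of a circular arc of unit length and central angle $2b$, and $X_b$ is twice the area between the arc and its chord. These arcs solve Dido's problem, and the semicircle gives the factor $\pi$.
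\end{remark}

The next result treats a prescribed funnel of positive width, such as the exponential funnel of \cite{DJ}.

\begin{corollary}\label{cor:funnel}
Consider flexible structures with $n=1$ and $\Mb=m$, and a fixed target at distance $D>0$. Let $\rho$ be continuous with $\rho(0)>D$ and $\inf\rho>0$. Put
\[
U_\rho=2m\sup_{t>0}\frac{(D-\rho(t))_+}{t^2}.
\]
To enforce the funnel against all disturbances, $\tb-\db\ge U_\rho$ is necessary even for the rigid mass $m$. If $\tb-\db>2\pi U_\rho$, then one law \eqref{eq:law} enforces it for all flexible structures.
\end{corollary}

\begin{proof}
Against a constant opposing disturbance $\db$, the rigid mass advances at most $(\tb-\db)t^2/(2m)$ by time $t$. This proves necessity.

For sufficiency, choose $U>U_\rho$ with $2\pi U<\tb-\db$, and set $T^2=2mD/U$. Then $4\pi mD/T^2<\tb-\db$. By Lemma~\ref{lem:path},
\[
|r-x_{ref}|\le\big(D-Ut^2/(2m)\big)_+<\rho(t).
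\]
The gap is bounded away from zero, so Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\begin{theorem}\label{thm:arm}
Fix a nonlinear arm satisfying Assumption~\ref{as:arm}, and consider all disturbances and payloads satisfying Assumptions~\ref{as:d} and~\ref{as:pay}. Let $x_{ref}\equiv x_f$ and $\Delta=h(x_f)-h(x_0)$.
\begin{itemize}
\item[(i)] The limit $\tb$ rules out settling time $T$ if, for some $i$,
\[
\tb_i<\db_i+|G_i(x_f)|+\frac{4\pi}{T^2}\|J_i(x_f)\|_\Mb\|\Delta\|_\Mb.
\]
\item[(ii)] Suppose a $C^2$ curve $\xi:[0,1]\to\R^n$ joins $x_0$ to $x_f$ with $h(\xi(s))=h(x_0)+s\Delta$. Let $r=\xi\circ\varphi$, with $\varphi$ from Lemma~\ref{lem:path} for $\ell\equiv1$. The law \eqref{eq:law} guarantees settling time $T$ if, for all $i$,
\[
\tb_i>\db_i+\operatorname*{ess\,sup}_{t\ge0}\Big(|\tau_i^{\rm arm}(t)|+\frac{4\pi}{T^2}\|J_i(r(t))\|_\Mb\|\Delta\|_\Mb\Big).
\]
\end{itemize}
\end{theorem}

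\begin{proof}
(i) Choose $\varsigma=\pm1$ with $\varsigma G_i(x_f)=|G_i(x_f)|$, and set $d\equiv-\varsigma\db$. Lemma~\ref{lem:compact} bounds $\|\dot y\|\le L\|\dot x\|$ on $[0,T]$ independently of the payload. Apply Lemma~\ref{lem:worst} with $u=\varsigma J_i(x_f)$ and small $\epsilon$. If every accuracy were achievable, Lemma~\ref{lem:compact} would give an admissible input with $x=x_f$ on $[T,t_*]$. On that interval, $\varsigma\tau_i=|G_i(x_f)|+u^\top F+\db_i$. This exceeds $\tb_i$ near $t_*$, a contradiction.

(ii) Along $r$ we have $y=\varphi\Delta$. Use \eqref{eq:upper} with $u=J_i(r(t))$, and apply Theorem~\ref{thm:track}(i).
\end{proof}

\section{Case Studies}
The following examples are analytical.

\subsection{Single Axis}
A rigid mass $m$ needs the force $\db+4mD/T^2$ to travel a distance $D$ and stop by time $T$. The optimal motion is bang-bang. Its acceleration has jumps $(1,-2,1)\cdot4D/T^2$, so by \eqref{eq:A} it leaves an undamped mode of frequency $2\pi/T$ with acceleration amplitude $16D/T^2$. Following the rigid optimum thus costs a factor $4$ in the worst case. The profile $a_*$ costs a factor $\pi$, and by Theorem~\ref{thm:main} no controller does better.

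\subsection{Two-Link SCARA Manipulator}
Consider a horizontal two-link arm with its base at the origin and links of length $l$. It carries a payload of mass at most $m$ at its tip, so $\Mb=mI_2$. Then $\|J_1(x)\|=\|h(x)\|$ and $\|J_2(x)\|=l$.

Suppose the tip can reach the target along a straight segment that avoids singular configurations, and that the target is at least as far from the base as the starting point. By convexity of the norm, both Jacobian norms are largest at the target. Put $R_1=\|h(x_f)\|$ and $R_2=l$. In Theorem~\ref{thm:arm}, the necessary level for joint $i$ is
\[
\db_i+4\pi mR_i\|\Delta\|/T^2.
\]
The sufficient level exceeds it by at most the peak torque of the unloaded arm, which does not depend on $m$. The coefficient of the payload mass is therefore exact for this nonlinear robot.

\subsection{A Loose Payload}
Linearity of the modes cannot be dropped. Let $d=0$. An actuated mass $m/2$ at position $x$ interacts with a loose mass $m/2$ at position $\eta$ through the potential $\frac K2\operatorname{dist}(\eta-x,[0,g])^2$. Both start at rest at $0$, and the target is $D>0$. We claim that if $q\le D/4$ and
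\[
\tb<\frac{mD^2}{224\,qT^2},
\]
then \eqref{eq:settle} is impossible for suitable $g$ and $K$. Hence no finite force guarantees a settling time for this class.

Put $v=D/(2T)$ and $\vartheta=14q/v$. As in Lemma~\ref{lem:compact}, the energy is at most $\tb^2t^2/m$. Choose $g$ so large that $|x|+|\eta|<g$ up to time $T+\vartheta$. Then choose $K$ so large that $\operatorname{dist}(\eta-x,[0,g])\le q$ up to time $T+\vartheta+(D+g)/v$.

Suppose \eqref{eq:settle} holds. Let $t_1>T+\vartheta$ be the first time at which $\eta=D-q+g$. Before $t_1$ we have $\eta-x\le g$, so $\ddot\eta\ge0$. Also $\eta(T)\ge D-2q\ge D/2$. Thus $\dot\eta\ge v$ on $[T,t_1]$, and $t_1\le T+(D+g)/v$. The second difference of $x+\eta$ at $t_1$ with step $\vartheta$ is at most $4q+3q-v\vartheta=-7q$. Since $\frac m2(\ddot x+\ddot\eta)=\tau$, it is at least $-2\tb\vartheta^2/m$. These bounds give $\tb\ge mD^2/(224qT^2)$, a contradiction.

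\section{Conclusion}
For linear flexible structures that start at rest, a bound on the total inertia determines the exact worst-case torque needed to settle the actuated coordinates at a fixed target by a given time. On one axis, the inertial part of this torque is $\pi$ times the rigid value. A bounded decentralized law works at every larger torque, and knowledge of the model does not lower the threshold. The same constant governs the payload torque of nonlinear arms in straight moves.

Three values are bounded here but not determined exactly: the threshold for moving targets with $\dot\ell\,\ell(T/2)>0$, the threshold for a funnel of fixed positive width, and the contribution of a nonlinear arm's own inertia.

\end{document}
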